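# OPTIMAL RATES IN THE INVARIANCE PRINCIPLE FOR M-ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\theta_n$ be a strongly consistent M-estimator based on i.i.d. observations. We ask how closely the whole sequence $n(\theta_n-\theta_0)$ can be approximated almost surely by one Brownian motion. Suppose that the score is nondegenerate, has a smooth mean, an exponential moment and bounded local oscillation, and is Hölder of order $H\in[1/2,1]$ in Huber's mean square sense. Then the error can be made $O(\log n)$ if $H>2/3$, and $O(n^{(2-3H)/(4-2H)})$ up to logarithms otherwise. The exponent cannot be lowered under these assumptions. We also find the optimal exponent for every minimum $L_p$ distance estimator of location, $1\le p\le2$, assuming a positive Lipschitz density near $\theta_0$ and an exponential moment for the score. The error can be made a power of $\log n$ if and only if the dimension is at least two or $p\ge 11/10$. In the remaining cases the optimal exponent is $(11-10p)/(16-8p)$.

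*2020 Mathematics Subject Classification.* Primary 62F12, 60F17; Secondary 60F15, 62F35.

*Key words and phrases.* Bahadur representation, coupling, invariance principle, $L_p$ estimator, M-estimator, strong approximation.

## 1. Introduction

Strassen's invariance principle [21] places a random walk and a Brownian motion on one probability space so that their paths stay close. For summands with an exponential moment, Komlós, Major and Tusnády [17] obtained the error $O(\log n)$, and Zaitsev [22] did the same in every dimension. By a theorem of Bártfai [3], this is the best possible order for non-Gaussian summands. Such an approximation contains the law of the iterated logarithm and many of its refinements, and its counterparts for estimators are basic tools of sequential inference; see Sen [20].

For an M-estimator, the usual route to an invariance principle is a Bahadur representation

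$$n(\theta_n-\theta_0)=\sum_{i=1}^n\xi_i+\rho_n,\tag{1.1}$$

where $\xi_i$ is the influence function at the $i$th observation. Working under conditions like those of Huber [14], He and Wang [13] proved that $\rho_n=o(n^{\epsilon})$ for Lipschitz scores and $\rho_n=o(n^{1/4+\epsilon})$ for a class of scores with jumps. They suggested that a power of $\log n$ should replace $n^\epsilon$, and He and Shao [12] obtained bounds of that kind. For a score that is Hölder of order $H$ in mean square, the resulting bound is $n^{(1-H)/2}$ up to logarithms. This order is exact for the median (Kiefer [16]) and for univariate $L_p$ estimators with $p<3/2$, where $H=p-1/2$ (Arcones [2]). So this route loses a power of $n$ unless the score is essentially Lipschitz in mean square.

Deheuvels [8, 9] showed that the loss is unavoidable when the quantile process is approximated at all levels at once by a Kiefer process, and in [10] he reduced it by using non-Gaussian approximants. Csörgő and Révész [7] and Portnoy [19] avoided the loss for quantile and regression quantile processes by treating one sample size at a time. None of these results gives the best rate for a single estimator followed through all sample sizes.

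The purpose of this paper is to find that rate. The Brownian motion need not be the one that follows $\sum\xi_i$, and a better choice absorbs much of $\rho_n$. Under the conditions of §2, the optimal exponent for the class of scores of smoothness $H$ is $(2-3H)_+/(4-2H)$, and the error $O(\log n)$ is attained as soon as $H>2/3$. For the scores with jumps considered in [13], given an exponential moment and a sufficiently accurate root, the exponent drops from $1/4$ to $1/6$. A particular estimator may do better than its class. For the minimum $L_p$ distance estimators on the line, the leading example of [13], we show under a local density condition and an exponential moment that the transition to logarithmic errors occurs at $p=11/10$. For $11/10\le p<3/2$ the estimator therefore stays within a power of $\log n$ of a Brownian motion, although it is a power of $n$ away from its own linearization.

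In §2 we state the theorems and prove those on general M-estimators. The $L_p$ estimators need a different construction, which is given in §3.

## 2. Main results

Let $x,x_1,x_2,\dots$ be i.i.d. with law $F$. Let $\psi(x,\theta)\in R^m$ be a score function, and let $\theta_0$ be an interior point of the parameter set in $R^m$. With $|\cdot|$ the Euclidean norm, put

$$\lambda(\theta)=E\psi(x,\theta),\qquad u(x,\theta,d)=\sup_{|\theta'-\theta|\le d}|\psi(x,\theta')-\psi(x,\theta)|.$$

As in [13, 14], $\psi$ is assumed separable, so that $u$ is measurable. For $1/2\le H\le1$ let

$$\gamma=\frac{2-3H}{4-2H},\qquad \delta_n=\log n+n^{\gamma}\log^3n .$$

We use the following conditions.

(A1) $\lambda(\theta)=\Lambda(\theta-\theta_0)+O(|\theta-\theta_0|^2)$ near $\theta_0$, with $\Lambda$ nonsingular.

(A2) $\xi=-\Lambda^{-1}\psi(x,\theta_0)$ has a nonsingular covariance matrix $\Sigma$, and $Ee^{t|\xi|}<\infty$ for some $t>0$.

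(A3) For some $c,d_0>0$, we have $Eu^2(x,\theta,d)\le cd^{2H}$ whenever $|\theta-\theta_0|+d\le d_0$, and $\sup_xu(x,\theta_0,d_0)<\infty$.

(A4) $\theta_n=\theta_n(x_1,\dots,x_n)\to\theta_0$ and $\sum_{i\le n}\psi(x_i,\theta_n)=O(\delta_n)$ almost surely.

For $H=1/2$, (A3) is condition (M3)(iii)′ of [13]. Throughout, the probability space may be enlarged, and $W$ denotes a Brownian motion with $\operatorname{Cov}W(1)=\Sigma$.

**Theorem 2.1.** *Under* (A1)–(A4) *there is a Brownian motion $W$ such that*

$$n(\theta_n-\theta_0)-W(n)=O(\log n+n^{\gamma}\log^3n)\quad a.s.$$

*In particular, the error is $O(\log n)$ if $H>2/3$.*

The sample mean of non-Gaussian data shows that $\log n$ cannot be improved. Neither can the exponent $\gamma$.

**Theorem 2.2.** *For each $H\in[1/2,2/3)$ there are a law $F$, a real score and a sequence of exact roots $\theta_n$ that satisfy* (A1)–(A4), *as well as Huber's condition $Eu(x,\theta,d)\le bd$, and such that for every Brownian motion $W$, however coupled with the sample,*

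$$\limsup_{n\to\infty}\ n^{-\gamma}(\log n)\,|n(\theta_n-\theta_0)-W(n)|=\infty\quad a.s.$$

Now let $1\le p\le2$, and let $\theta_n$ be a measurable minimizer of $\sum_{i\le n}|x_i-\theta|^p$ over $R^m$. When $m=p=1$ we take the usual sample median. Let $\theta_0$ minimize $E(|x-\theta|^p-|x|^p)$, and assume

(L) $F$ has a positive Lipschitz density $f$ in a neighborhood of $\theta_0$, and $E\exp(t|x|^{p-1})<\infty$ for some $t>0$.

Put

$$\kappa=\frac{11-10p}{16-8p},\qquad \kappa_+=\max(\kappa,0).$$

**Theorem 2.3.** *Let $\theta_n$ be the minimum $L_p$ distance estimator, and assume* (L).

(i) *If $m\ge2$ or $p>7/6$, there is a $W$ with $n(\theta_n-\theta_0)-W(n)=O(\log n)$ a.s.*

(ii) *If $m=1$ and $p\le7/6$, there is a $W$ with $n(\theta_n-\theta_0)-W(n)=O(n^{\kappa_+}\log^{12}n)$ a.s.*

(iii) *If $m=1$ and $p<11/10$, then for every $W$, however coupled with the sample,*

$$\limsup_{n\to\infty}\ n^{-\kappa}(\log n)^4\,|n(\theta_n-\theta_0)-W(n)|=\infty\quad a.s.$$

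**Corollary 2.1.** *Under* (L), *the minimum $L_p$ distance estimator satisfies an almost sure invariance principle with error a power of $\log n$ if and only if $m\ge2$ or $p\ge11/10$.*

The powers of the logarithm have not been optimized. In particular, we do not decide whether $O(\log n)$ is attainable when $m=1$ and $11/10\le p\le7/6$.

The proofs use three known results, besides standard inequalities.

**Strong approximation theorem** ([17, 22]; see also [4]). *Partial sums of i.i.d. centered random vectors with an exponential moment can be coupled with a Brownian motion of the same covariance, with error $O(\log n)$ a.s. If $F_n$ is the empirical distribution function of an i.i.d. real sample, there is a Kiefer process $K$ with $\sup_y|n(F_n(y)-F(y))-K(n,F(y))|=O(\log^2n)$ a.s.*

**Maximal coupling theorem** ([11]). *Consider two random sequences in $R^m$. If the total variation distance between the laws of their parts after time $n$ tends to $0$, they can be coupled so as to agree from some finite random time on.*

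**Superposition principle** ([1, Theorem 8.2.1]). *Let $(Y_\alpha)_{0\le\alpha\le1}$ be a finite-dimensional process with $C^1$ paths and bounded derivative $\dot Y_\alpha$. Put $v_\alpha(y)=E(\dot Y_\alpha\mid Y_\alpha=y)$. There is a process $\hat Y$ that solves $d\hat Y_\alpha/d\alpha=v_\alpha(\hat Y_\alpha)$ and such that $\hat Y_\alpha$ has the law of $Y_\alpha$ for each $\alpha$. Hence, for any norm,*

$$E\|\hat Y_1-\hat Y_0\|\le\int_0^1E\big\|E(\dot Y_\alpha\mid Y_\alpha)\big\|\,d\alpha.\tag{2.1}$$

The theorem of [1] applies because the laws of $Y_\alpha$ solve the continuity equation with velocity $v_\alpha$. Below, $c$ and $C$ are positive constants whose values may change.

Theorem 2.1 rests on the following lemma. It says that a slowly varying adapted perturbation of a random walk can be hidden by altering a few steps. The underlying fact, that square summable changes of law preserve absolute continuity, goes back to Kakutani [15]. Let $\pi_n=n^{-1/2}/\log(n+2)$.

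**Lemma 2.1.** *Let $\xi_i=\xi(x_i)$ be centered and satisfy* (A2), *and let $S_n=\sum_{i\le n}\xi_i$. Let $\rho_0=0$, and let $\rho_n$ be a function of $x_1,\dots,x_n$ such that, for every $\epsilon>0$,*

$$\max_{0\le k\le n}\{|\rho_n-\rho_k|-\epsilon\pi_n(n-k)\}=O(\delta_n)\quad a.s.\tag{2.2}$$

*Then there is a $W$ with $S_n+\rho_n-W(n)=O(\delta_n)$ a.s.*

*Proof.* For large $M$ the matrix $E\xi\xi^{T}1\{|\xi|\le M\}$ is invertible. Taking linear functions of the centered truncation of $\xi$, we find $c_0>0$ and, for each $\varsigma\in\{-1,1\}^m$, a function $g_\varsigma$ with

$$|g_\varsigma|\le1,\qquad Eg_\varsigma(\xi)=0,\qquad E\xi g_\varsigma(\xi)=c_0\varsigma .$$

Let $P_\varsigma$ have density $1+g_\varsigma$ with respect to the law of $\xi$.

We define $\xi_i^*$ and $e_n=S_n+\rho_n-\sum_{i\le n}\xi_i^*$ recursively. Let $\varsigma_i$ be the vector of signs of the coordinates of $e_{i-1}$, with the sign of $0$ taken as $-1$. Using independent randomization, draw $\xi^*_i$ from $P_{\varsigma_i}$ with probability $\pi_i$, and otherwise put $\xi_i^*=\xi_i$.

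Let $d_i=\xi_i^*-\xi_i-c_0\pi_i\varsigma_i$. For each coordinate $q$ and all small $|t|$, the conditional expectation of $e^{td_{iq}}$ given the past is at most $\exp(C\pi_it^2)$. Fix a small $t$ and apply Markov's inequality and the Borel–Cantelli lemma. Almost surely, for all large $n$ and all $k<n$,

$$\Big|\sum_{k<i\le n}d_{iq}\Big|\le\frac{c_0}2\sum_{k<i\le n}\pi_i+C\log n.$$

Suppose $e_{nq}>0$, and let $k<n$ be the last time with $e_{kq}\le0$. Then $\varsigma_{iq}=1$ for $k+2\le i\le n$, so

$$e_{nq}\le|\rho_n-\rho_k|-\frac{c_0}{2}\pi_n(n-k)+C\log n .$$

The case $e_{nq}<0$ is symmetric. By (2.2), $e_n=O(\delta_n)$ a.s.

Given the past, $\xi_i^*$ has density $1+\pi_ig_{\varsigma_i}$ with respect to the law of $\xi$. By the chain rule and convexity, the relative entropy of $(\xi_i^*)_{i>n}$ with respect to $(\xi_i)_{i>n}$ is at most $\sum_{i>n}\pi_i^2$, which tends to $0$. By Pinsker's inequality and the maximal coupling theorem, $(\xi_i^*)$ eventually agrees with an i.i.d. sequence distributed as $(\xi_i)$. Apply the strong approximation theorem to that sequence. ∎

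*Proof of Theorem 2.1.* Take $\theta_0=0$, and multiply $\psi$ by $-\Lambda^{-1}$. Then $\lambda(\theta)=-\theta+O(|\theta|^2)$ and $\xi_i=\psi(x_i,0)$. We verify (2.2) for the remainder in (1.1). Put

$$R_n(\theta)=\sum_{i\le n}[\psi(x_i,\theta)-\xi_i-\lambda(\theta)].$$

Almost surely, for all large $n$, all $0\le k\le n$ and all $|\theta|,|\theta'|\le d_0/4$,

$$|(R_n-R_k)(\theta)-(R_n-R_k)(\theta')|\le C\big\{\sqrt{(n-k)\log n}\,|\theta-\theta'|^H+\log n\big\}.\tag{2.3}$$

On an $n^{-2}$-net this follows from (A3), Bernstein's inequality and a union bound. To pass from the net to all points, note that $nEu(x,\theta,n^{-2})\le C$. Bernstein's inequality therefore also gives $\sum_{i\le n}u(x_i,\theta,n^{-2})\le C\log n$ at all net points.

By (A4), $S_n+n\lambda(\theta_n)+R_n(\theta_n)=O(\delta_n)$. Consistency and (2.3) give first $\theta_n=O(\sqrt{\log n/n})$, and then

$$\rho_n=R_n(\theta_n)+O(\delta_n)=O(n^{1/4}\log n).$$

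This disposes of $k<n/2$ in (2.2). For $n/2\le k<n$ write $\Delta=n-k$. Since $|S_n-S_k|\le C\sqrt\Delta\log n$ for large $n$, (1.1) yields

$$n|\theta_n-\theta_k|\le C\sqrt\Delta\log n+|\rho_n-\rho_k|.$$

Apply (2.3) to $R_n(\theta_n)-R_n(\theta_k)$ and to $(R_n-R_k)(\theta_k)$. Using $1/2\le H\le1$, we get, uniformly in $k$,

$$|\rho_n-\rho_k|\le Cn^{1/2-H}\Delta^{H/2}\log^{3/2}n+C\sqrt{|\rho_n-\rho_k|\log n}+O(\delta_n).$$

The middle term is at most $|\rho_n-\rho_k|/2+C\log n$ and can be absorbed. Finally,

$$\sup_{\Delta>0}\big\{Cn^{1/2-H}\Delta^{H/2}\log^{3/2}n-\epsilon\pi_n\Delta\big\}=O\big(n^\gamma(\log n)^{(3+H)/(2-H)}\big)=O(\delta_n).$$

So (2.2) holds, and Lemma 2.1 completes the proof. ∎

*Proof of Theorem 2.2.* For $j\ge1$ let $N_j=2^{(j+1)!}$ and $M_j=(j^3N_j)^{1/(2-H)}$, and let $M_0=0$. Let $x=(y,\sigma,J)$ have independent components. Here $y$ is standard normal, $\sigma$ is a symmetric sign, and $P(J=j)=j^{-2}M_j^{-2H}$ for $j\ge1$, the remaining mass being at $0$. Define

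$$\psi(x,\theta)=y-\theta+\sigma\sin(M_J\theta).$$

Then $\lambda(\theta)=-\theta$, $\xi=y$ and $u\le d+\min(2,M_Jd)$. Hence $Eu\le Cd$ and $Eu^2\le Cd^{2H}$. With $A_j(n)=\sum_{i\le n}\sigma_i1\{J_i=j\}$, the estimating equation is

$$n\theta=S_n+\sum_{j\ge1}A_j(n)\sin(M_j\theta).$$

Let $\theta_n$ be its smallest root. The strong law in $\ell^1$ gives $\theta_n\to0$. So (A1)–(A4) hold, and $\theta_n=O(\sqrt{\log n/n})$ as above.

Write $N=N_j$ and $M=M_j$, and put

$$a=\sqrt{NP(J=j)}\ge j^{-3}N^\gamma,\qquad \epsilon=aM/N=j^2\sqrt N/M\to0 .$$

Almost surely, for large $j$, no observation among the first $2N$ has $J>j$. By Hoeffding's inequality, the terms with index below $j$ contribute $O(jM_{j-1}\log N)=o(a)$. Thus, uniformly in $N<n\le2N$,

$$M\theta_n=\frac{MS_n}n+\frac{MA_j(n)}n\sin(M\theta_n)+o(\epsilon).\tag{2.4}$$

For any standard Brownian motion $W$ and $q=1,2$,

$$E\Big|\frac1N\sum_{N<n\le2N}e^{iqMW(n)/n}\Big|^2=\frac1{N^2}\sum_{n,k}e^{-q^2M^2|1/n-1/k|/2}\le\frac{CN}{M^2}.$$

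By Chebyshev's inequality, these averages are a.s. at most $j\sqrt N/M=\epsilon/j$ in modulus for large $j$. The same holds with $S_n$ in place of $W(n)$.

Let $E_j$ be the event that $a\le A_j(n)\le2a$ for all $N<n\le2N$. Since $a\to\infty$, Donsker's theorem for triangular arrays gives $\liminf P(E_j)>0$. By the Hewitt–Savage law, $E_j$ occurs infinitely often a.s. On $E_j$, (2.4) gives

$$\cos(M\theta_n)\le\cos(MS_n/n)-\tfrac\epsilon2\sin^2(MS_n/n)+o(\epsilon).$$

So the average of $\cos(M\theta_n)$ over $N<n\le 2N$ is at most $-\epsilon/4+o(\epsilon)$, while that of $\cos(MW(n)/n)$ is $o(\epsilon)$. The two averages differ by at most $(M/N)\max|n\theta_n-W(n)|$. Hence this maximum exceeds $a/5$ for infinitely many $j$. As $j^3=o(\log N_j)$, the theorem follows. ∎

## 3. Minimum $L_p$ distance estimators

In this section we prove Theorem 2.3. Take $\theta_0=0$. The score is $\psi_\theta(x)=(x-\theta)|x-\theta|^{p-2}$, with value $0$ at $x=\theta$. Put $\Psi_n(\theta)=\sum_{i\le n}\psi_\theta(x_i)$.

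*Proof of Theorem 2.3(i).* Split $F$ into a part with a compactly supported Lipschitz density and a part that vanishes near $0$. The distributional derivative of $\psi_0$ is a locally finite measure, so the first part contributes to $\lambda$ a function with Lipschitz derivative. The second contributes a function that is smooth near $0$. We have $\Lambda=-2f(0)$ if $m=p=1$, and otherwise

$$\Lambda=-E\big[|x|^{p-2}\{I-(2-p)xx^T/|x|^2\}\big].$$

This is negative definite, so (A1) holds for all $m$ and $p$. Condition (A2) follows from (L). Strong consistency follows from convexity [18], and $\Psi_n(\theta_n)=O(1)$ because there are no tied observations near $0$.

Finally, $u(x,\theta,d)\le C\min(d^{p-1},d|x-\theta|^{p-2})$. Integration gives (A3) for every $H<1$ with $H\le p-1+m/2$. If $m\ge2$ or $p>7/6$, we can take $H>2/3$ and apply Theorem 2.1. ∎

From now on $m=1$, $p\le7/6$ and $H=p-1/2\in[1/2,2/3]$, so that

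$$\kappa=\frac{3-5H}{6-4H}.$$

Rescale the data so that $\Sigma=1$. The first step is to replace the estimating equation by a Gaussian one.

**Lemma 3.1.** *There are a standard Brownian motion $B$ and an independent continuous centered Gaussian field $Z$ with covariance*

$$c_1\min(t,t')\big(|\theta|^{2H}+|\theta'|^{2H}-|\theta-\theta'|^{2H}\big),\qquad c_1>0,$$

*such that a.s., uniformly in $|\theta|\le n^{-1/2}\log n$,*

$$|\Lambda|^{-1}\Psi_n(\theta)=-n\theta+B(n)+Z(n,\theta)+O(\log^3n).\tag{3.1}$$

*Proof.* Let $K$ be the Kiefer process of the strong approximation theorem, and put $G(n,\theta)=-\int K(n,F(y))\,d\psi_\theta(y)$. Integration by parts gives, uniformly for $\theta$ near $0$,

$$\Psi_n(\theta)-n\lambda(\theta)=G(n,\theta)+O(\log^3n)\quad\text{a.s.}$$

For $p=1$ this is immediate. For $p>1$, the variation of $\psi_\theta$ on $\{|y|^{p-1}\le C_1\log n\}$ is $O(\log n)$. Outside this set $d\psi_\theta\le C\,d\psi_0$, and both $n(F_n-F)$ and $K(n,F)$ have absolute mean at most $\sqrt{nF(1-F)}$. By (L), the contribution of the outside has summable expectation if $C_1$ is large.

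The field $G$ is Gaussian with covariance $\min(n,n')\operatorname{Cov}(\psi_\theta,\psi_{\theta'})$. Let $J$ be a compact interval around $0$ on which $f$ is positive and Lipschitz. In the Hilbert space $L^2(dy)\oplus L^2(F|_{J^c})\oplus R$, define

$$g_\theta=\big((\psi_\theta-\lambda(\theta))\sqrt f\,1_J,\ \psi_\theta-\lambda(\theta),\ 0\big),\qquad z_\theta=\big(\sqrt{f(0)}\,(\psi_\theta-\psi_0),\ 0,\ 0\big).$$

We may write $G(n,\theta)=\mathbb W_n(g_\theta)$, where $\mathbb W$ is a cylindrical Brownian motion on this space. Since $p<3/2$, scaling gives $\|z_\theta-z_{\theta'}\|^2=2c_1|\theta-\theta'|^{2H}$ with $0<c_1<\infty$.

Let $e=g_0/\|g_0\|$, $e'=(0,0,1)$ and $\tilde z_\theta=z_\theta+\langle z_\theta,e\rangle(e'-e)$. The vectors $\tilde z_\theta$ are orthogonal to $g_0$ and have the same inner products as the $z_\theta$. Also, $\langle z_\theta,e\rangle$ is Lipschitz near $0$, because $\psi_0$ is locally of bounded variation.

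Put $r_\theta=g_\theta-g_0-\tilde z_\theta$, and let $|\theta|,|\theta'|\le d$ with $d$ small. On $J$ we have $|\sqrt{f(y)}-\sqrt{f(0)}|\le C|y|$. For $|y|>2d$ we have $|\psi_\theta(y)-\psi_{\theta'}(y)|\le C|\theta-\theta'||y|^{p-2}$. Therefore

$$\|r_\theta-r_{\theta'}\|\le C\big(|\theta-\theta'|+d|\theta-\theta'|^H\big)\le C\sqrt{d|\theta-\theta'|}.$$

With $d=n^{-1/2}\log n$, Dudley's bound and Gaussian concentration give $\sup_{|\theta|\le d}|\mathbb W_n(r_\theta)|=O(\log^2n)$ a.s. Take $B(t)=\mathbb W_t(g_0)/|\Lambda|$ and $Z(t,\theta)=\mathbb W_t(\tilde z_\theta)/|\Lambda|$, and use (A1). ∎

The lower bound compares the times spent in two short adjacent intervals. For a Brownian motion these times are nearly equal, whereas $Z$ makes one interval effectively longer for the estimator.

*Proof of Theorem 2.3(iii).* Here $H<3/5$ and $\kappa>0$. For $N=2^j$ define $h$ by $h^{H-3/2}=N^{3/4}\log^2N$, and put

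$$L=Nh,\qquad a=\sqrt N\,h^H\ge N^\kappa(\log N)^{-4/3}.$$

For large $N$, both $L$ and $a$ lie between $1$ and $\sqrt N$. For a sequence $y=(y_n)$ let

$$T(y)=\sum_{N<n\le2N}\big[1\{y_n\le nh\}-2\cdot1\{y_n\le0\}+1\{y_n\le-nh\}\big].$$

The $n$th summand equals $1$ on $(0,nh]$, equals $-1$ on $(-nh,0]$, and vanishes elsewhere.

Let $W$ be any standard Brownian motion. The $k$th summand of $T(W)$ is nonzero with probability at most $CL/\sqrt N$. For $n>k$, the conditional density of $W(n)$ given $W(k)$ has derivative at most $C/(n-k)$, so the $n$th summand has conditional mean at most $CL^2/(n-k)$ in absolute value. Hence

$$ET(W)^2\le CL^3\sqrt N\log N=Ca^2N/\log^3N .$$

Let $D(W)$ count the $n\in(N,2N]$ for which $W(n)$ is within $a/\log^2N$ of one of $0,\pm nh$. Then $ED(W)\le Ca\sqrt N/\log^2N$. By the Borel–Cantelli lemma along $N=2^j$,

$$|T(W)|+D(W)=o(a\sqrt N)\quad\text{a.s.}\tag{3.2}$$

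This applies in particular to $B$.

Now let $V$ count the $n\in(N,2N]$ with $nh<B(n)\le nh+a$. Bounds on the Gaussian density give $EV\ge ca\sqrt N$ and $EV^2\le Ca^2N$. So $P(V\ge ca\sqrt N)\ge c$ by the Paley–Zygmund inequality. The event

$$\{Z(t,h)\le-2a\text{ and }Z(t,-h)\le-2a\text{ for all }t\in[N,2N]\}$$

is independent of $B$. By scaling, its probability is a positive constant.

Suppose this event occurs and the error in (3.1) is less than $a/\log^2N$ on $(N,2N]$, as it is for all large $N$. Since $\Psi_n$ is nonincreasing,

- $B(n)\le nh+a$ implies $\theta_n\le h$;
- $B(n)\le-nh$ implies $\theta_n\le-h$;
- $\theta_n\le0$ implies $B(n)\le a/\log^2N$.

Thus $T((n\theta_n))\ge T(B)+V-2D(B)$. It follows that, for some $c>0$, the events $\{T((n\theta_n))\ge ca\sqrt N\}$ have probabilities bounded away from $0$ for large $N$. Each $\theta_n$ is a symmetric function of the observations. By the Hewitt–Savage law, these events occur infinitely often a.s.

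If $|n\theta_n-W(n)|\le a/\log^2N$ throughout $(N,2N]$, then $|T((n\theta_n))|\le|T(W)|+2D(W)$. By (3.2), this bound on $|n\theta_n-W(n)|$ must therefore fail for infinitely many $N$. Since $a/\log^2N\ge N^\kappa(\log N)^{-10/3}$, the assertion follows. ∎

We turn to the upper bound. By (3.1) and monotonicity, $|\theta_n|\le n^{-1/2}\log n$ for large $n$. Invert time, replacing $B(s)$ by $sB(1/s)$ and $Z(s,\cdot)$ by $sZ(1/s,\cdot)$. This does not change their joint law. With $s=1/n$ and $\ell(s)=\log(1/s)$, we obtain

$$\theta_n=B(s)+Z(s,\theta_n)+O(s\ell(s)^3).\tag{3.3}$$

We shall absorb $Z$ into $B$ one spatial scale at a time. The gain over Theorem 2.1 comes from the fact that each scale consists of many independent local pieces, whose signs are hard to infer from the perturbed path.

We use a finite range decomposition of fractional Brownian motion; compare the micropulses of [5, 6]. Let $\phi\ne0$ be smooth and supported in $(-1,1)$. Let $\mathcal N$ be white noise on $(0,\infty)\times R\times(0,\infty)$, independent of $B$. After multiplying $\phi$ by a constant, we may write

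$$Z(s,x)=\int_{t\le s}w^{H-1}\Big[\phi\Big(\frac{x-y}w\Big)-\phi\Big(\frac{-y}w\Big)\Big]\,\mathcal N(dt,dy,dw).$$

Indeed, the right side is a Brownian motion in $s$ and vanishes at $x=0$. Its increments in $x$ have variance $Cs|x-x'|^{2H}$, by scaling. Let $Z_j$ be the contribution of $2^{-j-1}<w\le2^{-j}$.

Fix $j\ge j_0$, where $j_0$ is a large constant. Put $h=2^{-j}$ and $A=h^{H-1}$. Let $\tau=\tau_j$ be the largest power of $2$ not exceeding $h^{2-4H/3}$. Then

$$h^2\le\tau\le h,\qquad A\sqrt\tau\le h^{H/3},\qquad D_j:=A^2h^{1/2}\tau^{1/4}\le C\tau^{-\kappa}.\tag{3.4}$$

From here on, $a$ and $b$ range over $\tau,\tau/2,\tau/4,\dots$. We call $[b/2,b]$ *block $b$*. For $0\le r\le2j$, let $G_r$ be the grid that divides every block into $2^r$ equal cells.

Let $\chi(t)=\min\{1,(2-2t)_+\}$. For integers $|k|\le1/h$ define

$$v_{ak}(s,x)=\chi(s/\tau)\int w^{H-1}\phi\Big(\frac{x-y}w\Big)\mathcal N(dt,dy,dw),\qquad u_{ak}(s,x)=v_{ak}(s,x)-v_{ak}(s,0).$$

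The integral is over $a/2<t\le\min(a,s)$, $kh\le y<(k+1)h$ and $h/2<w\le h$. The pieces $v_{ak}$ are independent and symmetric. They vanish unless $a/2<s<\tau$ and $x\in I_k=[(k-1)h,(k+2)h]$. For $|x|\le1/2$ we have $\sum_{a,k}u_{ak}(s,x)=\chi(s/\tau)Z_j(s,x)$.

Put $\mu_a=A\sqrt a\,\ell(a)$. Call scale $j$ *regular* if, for all $a,k,x$, all $r\le2j$, and all $s,s'$ in a common cell of $G_r$,

$$|\partial_xv_{ak}(s,x)|\le\mu_a,\qquad|\partial_xv_{ak}(s,x)-\partial_xv_{ak}(s',x)|\le2^{-r/2}\mu_a .$$

By scaling and Fernique's theorem, these bounds fail for a given $a$, $k$ and cell with probability at most $Ce^{-c\ell(a)^2}$. For each $a$ there are at most $a^{-C}$ relevant choices of $k$ and cell. Hence a.s. only finitely many scales are irregular.

Let $U=U_j=\sum_{a,k}u_{ak}$ if scale $j$ is regular, and $U_j=0$ otherwise. Each point lies in at most four of the $I_k$. So, at a regular scale, for $s,s'$ in a common cell of $G_r$,

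$$\sum_k|u_{ak}(s,x)-u_{ak}(s',x')|\le C\mu_a\big\{\min(h,|x-x'|)+2^{-r/2}\min(h,|x'|)\big\}.\tag{3.5}$$

On block $b$ only the pieces with $a\le b$ contribute, so there

$$|U(s,x)-U(s',x')|\le C\mu_b\big\{\min(h,|x-x'|)+2^{-r/2}\min(h,|x'|)\big\}.\tag{3.6}$$

In both bounds the last term may be dropped when $s=s'$. Note that $U(s,0)=0$. By (3.4), $\mu_b\le Cjh^{H/3}$. We take $j_0$ so large that the factor $C\mu_b$ in (3.6) is at most $1/4$ and that $\mu_b\le1/8$.

**Lemma 3.2.** *Let $j\ge j_0$, and let $B$ be a standard Brownian motion independent of the pieces at scale $j$. From $B$, $U_j$ and an independent uniform variable one can construct a standard Brownian motion $B'$ such that $B'=B$ on $[\tau_j,\infty)$ and*

$$|B(s)+U_j(s,B(s))-B'(s)|\le\zeta_j\,s\,\{j^9D_j+\ell(s)^2\},\qquad0<s\le\tau_j,$$

*where $E\zeta_j\le C$ and $C$ does not depend on $j$.*

*Proof.* Let $Y(s)$ be the unique solution of $Y(s)=B(s)+U(s,Y(s))$. For a function $y$ on a grid put $\|y\|=\sup_s|y(s)|/s$. Let $d_r$ be the infimum of $E\|Y-B'\|$ over all couplings of $Y|_{G_r}$ with a Brownian motion $B'|_{G_r}$ such that $B'(\tau)=Y(\tau)$. The main task is to prove

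$$d_{2j}\le Cj^9D_j.\tag{3.7}$$

In Steps 1–4 we discard the pieces with $a<a_0$ and the blocks with $b<a_0$. Then the grids are finite, and every piece vanishes at their smallest point. All bounds will be uniform in $a_0$.

*Step 1. Interpolation.* As in the dyadic scheme of [17], we proceed from coarse grids to fine ones. Fix $r$. For $y\in R^{G_r}$ let $Py$ be the linear interpolation of $y|_{G_{r-1}}$, with $P=0$ if $r=0$. Write $U[y]=(U(s,y(s)))_{s\in G_r}$, and use the same notation for other fields. For $0\le\alpha\le1$ put $Q=(1-\alpha)P+\alpha I$, and define $Y_\alpha\in R^{G_r}$ by

$$Y_\alpha=B+QU[Y_\alpha].\tag{3.8}$$

On each block this is a closed system, and a contraction in the maximum norm. Its solution is $C^1$ in $\alpha$, and

$$\dot Y_\alpha=(I-P)U[Y_\alpha]+Q\big(\partial_xU[Y_\alpha]\,\dot Y_\alpha\big),\tag{3.9}$$

where the product is coordinatewise. In particular $\dot Y_\alpha$ is bounded, and $\dot Y_\alpha(\tau)=0$.

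Clearly $Y_1=Y|_{G_r}$. If $r=0$, then $Y_0=B$. If $r\ge1$, then $Y_0=PY+(I-P)B$, and $(I-P)B$ is independent of $Y|_{G_{r-1}}$. A coupling on $G_{r-1}$ thus extends to a coupling of $Y_0$ with a Brownian motion, by adding the same independent midpoint displacements to both. Linear interpolation does not increase $\|\cdot\|$. By (2.1), with $d_{-1}=0$,

$$d_r\le d_{r-1}+\int_0^1E\big\|E(\dot Y_\alpha\mid Y_\alpha)\big\|\,d\alpha.\tag{3.10}$$

We shall bound the integrand by $Cj^8D_j$.

By symmetry we may write $v_{ak}=\sigma_{ak}v^\circ_{ak}$, and likewise $u_{ak}=\sigma_{ak}u_{ak}^\circ$, where the $\sigma_{ak}$ are independent symmetric signs, independent of $v^\circ$ and $B$. Regularity depends only on $v^\circ$. By Jensen's inequality it suffices to prove the bound conditionally on $v^\circ$, and we may assume that the scale is regular. Fix $\alpha$.

*Step 2. The energy of one piece.* Fix $a$, and write $\ell=\ell(a)$. Let $\Omega_a$ be the event that, on every block $b\ge a$,

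- $|B|\le\sqrt b\,\ell$;
- the increment of $B$ across each cell of $G_r$ is at most $2^{-r/2}\sqrt b\,\ell$ in absolute value;
- for each $k$, at most $\ell^2(1+2^rh/\sqrt b)$ points $s\in G_r$ of the block have $B(s)$ within $h$ of $I_k$.

Then $P(\Omega_a^c)\le Ce^{-c\ell^2}$. For the first two conditions this follows from Gaussian tails. For the third, after any visit the conditional expected number of further visits in the block is at most

$$C\sum_{i\le2^r}h\,(ib2^{-r})^{-1/2}\le C2^rh/\sqrt b .$$

By the Markov property, the number of visits has a geometric tail on the scale $1+2^rh/\sqrt b$. The union bounds cost only a factor $a^{-C}$.

Equations (3.6) and (3.8) give $|Y_\alpha-B|\le h$, and $\max|Y_\alpha|\le2\max|B|$ on each block. The operator $Q$ does not increase the largest increment across the cells of a block. So the same equations show that, on $\Omega_a$, the increments of $Y_\alpha$ across the cells of a block $b\ge a$ are at most $C2^{-r/2}\sqrt b\,\ell$.

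The density of $B|_{G_r}$ is proportional to $\exp(-|y|_*^2/2)$, where

$$|y|_*^2=\sum_i\frac{(y(s_i)-y(s_{i-1}))^2}{s_i-s_{i-1}},$$

the $s_i$ are the grid points in increasing order, and $s_0=y(s_0)=0$. In this inner product $P$ is an orthogonal projection, so $|Qy|_*\le|y|_*$. Define

$$\mathcal E_{ak}=\big|u^\circ_{ak}[Y_\alpha]\big|_*^2+\sum_{s\in G_r}\big(\partial_xu^\circ_{ak}(s,Y_\alpha(s))\big)^2 .$$

Work on $\Omega_a$, and consider a cell of a block $b\ge a$. Split the increment of $u^\circ_{ak}[Y_\alpha]$ across it into a change in $x$ and a change in $s$. The first vanishes unless $Y_\alpha\in I_k$ at an endpoint, and then contributes at most $C\mu_a^2\ell^2$ to $\mathcal E_{ak}$. The second contributes at most

$$C\mu_a^2\min(h,\sqrt b\,\ell)^2/b\le C\mu_a^2\ell h/\sqrt b .$$

Each term in the last sum of $\mathcal E_{ak}$ is at most $\mu_a^21\{Y_\alpha(s)\in I_k\}$. There are at most $C\ell$ blocks $b\ge a$. Hence, for $j_0$ large,

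$$\max_k\mathcal E_{ak}\le\mathcal E_a:=\mu_a^2\ell^6(1+2^rh/\sqrt a)\quad\text{on }\Omega_a.\tag{3.11}$$

*Step 3. The posterior mean of one sign.* Fix $k$ and condition on all the signs. For $|z|\mu_a\le1/4$, let $p_z$ be the density of the solution of (3.8) when $U$ is replaced by $U+zu^\circ_{ak}$. The map $y\mapsto y-Q(U+zu^\circ_{ak})[y]$ is a diffeomorphism. Its Jacobian is triangular if the points of $G_{r-1}$ are listed first. Thus

$$p_z(y)=\text{const}\cdot\exp\Big(-\tfrac12\big|y-Q(U+zu^\circ_{ak})[y]\big|_*^2\Big)\prod_{s\in G_r}\big\{1-\alpha_s\,\partial_x(U+zu^\circ_{ak})(s,y(s))\big\}.$$

Here $\alpha_s=1$ on $G_{r-1}$, $\alpha_s=\alpha$ elsewhere, and the constant does not depend on $z$. Since $|\log(1-t)+t|\le t^2$ for $|t|\le1/3$, there is a random variable $q$, not depending on $z$, such that

$$\Big|\log\frac{p_z}{p_0}(Y_\alpha)-zq\Big|\le2z^2\mathcal E_{ak}.\tag{3.12}$$

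The ratio $(p_z/p_0)(Y_\alpha)$ has mean $1$, so it exceeds $e^{\ell^2}$ with probability at most $e^{-\ell^2}$. Apply this with $z=\pm\mathcal E_a^{-1/2}$. By (3.11) and (3.12), on $\Omega_a$ and outside an event of probability $2e^{-\ell^2}$,

$$|q|\le(\ell^2+2)\mathcal E_a^{1/2}.$$

The value $z=-2\sigma_{ak}$ corresponds to reversing the sign $\sigma_{ak}$. By Bayes' formula,

$$\beta_{ak}:=\big|E(\sigma_{ak}\mid Y_\alpha,\text{ all other signs})\big|=\tanh\Big(\frac12\Big|\log\frac{p_{-2\sigma_{ak}}}{p_0}(Y_\alpha)\Big|\Big)\le\min(1,|q|+4\mathcal E_{ak}).$$

Take a union bound over $k$. We obtain an event $\Omega_a'\subset\Omega_a$, whose complement has probability at most $Ce^{-c\ell^2}$, on which

$$\max_k\beta_{ak}\le C\mu_a\ell^5(1+2^rh/\sqrt a)^{1/2}.\tag{3.13}$$

*Step 4. The conditional velocity.* The first term of (3.9) is $\sum_{a,k}\sigma_{ak}(I-P)u^\circ_{ak}[Y_\alpha]$, and the coefficient of each sign is a function of $Y_\alpha$. By the tower property and Jensen's inequality, its conditional mean given $Y_\alpha$ has expected norm at most $\sum_aEV_a$, where

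$$V_a=\Big\|\sum_k\beta_{ak}\,\big|(I-P)u^\circ_{ak}[Y_\alpha]\big|\Big\| .$$

For $r\ge1$, $(I-P)y$ vanishes on $G_{r-1}$, and at any other point it is half the difference of two adjacent increments of $y$. For $r=0$ it is $y$ itself. In either case, (3.5) shows that $\sum_k|(I-P)u^\circ_{ak}[Y_\alpha](s)|$ is always at most $C\mu_ah$, and is at most $C\mu_a2^{-r/2}\sqrt s\,\ell$ on $\Omega_a$. It vanishes for $s\le a/2$. Together with (3.13), this gives, on $\Omega_a'$,

$$V_a\le CA^2\ell^8\min(h,2^{-r/2}\sqrt a)\,(1+2^rh/\sqrt a)^{1/2}\le CA^2\ell^8h^{1/2}a^{1/4}.$$

Off $\Omega_a'$ we use $V_a\le C\mu_ah/a$. Hence $EV_a\le CA^2h^{1/2}a^{1/4}\ell(a)^8$, and $\sum_aEV_a\le Cj^8D_j$.

Let $B_b^*$ be the maximum of $|B|$ on block $b$. By (3.6) and (3.9), $|\dot Y_\alpha|\le C\mu_b\min(h,B_b^*)$ on that block. So the second term of (3.9) is at most $C\mu_b^2(hB_b^*)^{1/2}$ there. Its expected norm is at most

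$$C\sum_bA^2\ell(b)^2h^{1/2}b^{1/4}\le Cj^2D_j .$$

The integrand in (3.10) is therefore at most $Cj^8D_j$. Summing over $r\le2j$ proves (3.7) for the truncated system.

*Step 5. Conclusion.* As $a_0\to0$, the truncated solutions converge pointwise to $Y$. The couplings, extended by zero, are tight in the countable product $R^{G_{2j}}$, and $\|\cdot\|$ is lower semicontinuous. A weak limit proves (3.7) without truncation.

Use the uniform variable to draw $B'|_{G_{2j}}$ from its conditional law given $Y|_{G_{2j}}$ in this coupling. Extend $B'$ by making $B'-B$ linear on each cell and zero on $[\tau,\infty)$. The bridges of $B$ over the cells, and its increments after $\tau$, are independent of $B'|_{G_{2j}}$. So $B'$ is a Brownian motion.

On the grid, $B'-B=(B'-Y)+U[Y]$. The linear interpolation of the first term is at most $s\|B'-Y\|$ at time $s$. For the second, let $\Gamma\ge1$ be the least number such that, on every block $b$, we have $|B|\le\Gamma\sqrt b\,\ell(b)$ and the oscillation of $B$ on each cell of $G_{2j}$ is at most $\Gamma h\sqrt b\,\ell(b)$. There are $h^{-2}\le b^{-2}$ cells in a block, so $E\Gamma\le C$. If $s'$ is an endpoint of the cell containing $s$, then (3.6) and the bound $|Y-B|\le C\mu_bh$ give

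$$|U(s,B(s))-U(s',Y(s'))|\le C\mu_bh\{\Gamma\sqrt b\,\ell(b)+\mu_b\}\le C\Gamma s\ell(s)^2 .$$

The last inequality uses $Ah\le1$ and $A^2h=h^{2H-1}\le1$. The lemma follows. ∎

*Proof of Theorem 2.3(ii).* Put $B_{j_0-1}=B$. For $j\ge j_0$ let $B_j$ be obtained from $B_{j-1}$ and $U_j$ by Lemma 3.2, with a new uniform variable each time. This is legitimate because different scales use disjoint parts of $\mathcal N$. On $[s,\infty)$ the path $B_j$ stops changing once $\tau_j\le s$. So $B_\infty=\lim B_j$ exists and is a Brownian motion. Since $E\sum_j\zeta_j/j^2<\infty$, we have $\zeta_j=O(j^2)$ a.s.

Let $s=1/n$, $\ell=\ell(s)$ and $\theta=\theta_n$. We first replace $Z$ by $\sum U_j$ in (3.3). The part of $Z$ with $w>2^{-j_0}$, and each single $Z_j$, is a Brownian motion with values in $C^1[-1,1]$ that vanishes at $x=0$. Hence this part and the finitely many irregular scales contribute $O(\sqrt s\,\ell\,|\theta|)=O(s\ell^2)$.

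Next, by Fernique's theorem and a union bound, a.s. for all large $n$,

$$\sup_{|x|\le1}|Z_j(s,x)|\le\sqrt s\,2^{-jH}(j+\ell)\quad\text{for all }j\ge j_0 .$$

The cutoff $\chi$ affects only the scales with $\tau_j<2s$, and for these $2^{-j}\le Cs^{3/(6-4H)}$. Their total contribution is $O(s^{1/2+3H/(6-4H)}\ell)=O(s^{1-\kappa}\ell)$. So, if $j_1=O(\ell)$ is the last $j$ with $\tau_j>s$,

$$\theta=B(s)+\sum_{j=j_0}^{j_1}U_j(s,\theta)+O(s^{1-\kappa_+}\ell^3).\tag{3.14}$$

For $j_0-1\le j\le j_1$ put

$$y_j=\theta-\sum_{j<i\le j_1}U_i(s,\theta),\qquad e_j=|y_j-B_j(s)| .$$

Then $e_{j_0-1}=O(s^{1-\kappa_+}\ell^3)$ by (3.14), and $e_{j_1}=|\theta-B_\infty(s)|$. Let $\epsilon_j$ be the Lipschitz constant of $U_j(s,\cdot)$. By (3.4) and (3.6),

$$\epsilon_j\le C\sqrt s\,\ell\,2^{j(1-H)},\qquad\sum_{j=j_0}^{j_1}\epsilon_j\le C,\qquad|\theta-y_{j-1}|\le C\sqrt s\,\ell\,2^{-jH}.$$

As $H\ge1/2$, it follows that $\epsilon_j|\theta-y_{j-1}|\le Cs\ell^2$. Since $y_j=y_{j-1}+U_j(s,\theta)$, Lemma 3.2 gives

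$$e_j\le(1+\epsilon_j)e_{j-1}+Cs\ell^2+\zeta_j\,s\,(j^9D_j+\ell^2).$$

For $j\le j_1$ we have $D_j\le Cs^{-\kappa_+}$ by (3.4). Summing over the $O(\ell)$ scales, we conclude that

$$\theta_n-B_\infty(1/n)=O(n^{\kappa_+-1}\log^{12}n)\quad\text{a.s.}$$

The Brownian motion $W(t)=tB_\infty(1/t)$ has the required property. ∎
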